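# Attention-Seeking Neurons Take the Fourth Root of the Gradient's Condition Number in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

BackMAN trains a network of neurons that compete for the attention of the next layer. It differs from error-backpropagation in that each neuron normalizes its signal before passing it on. In this study, we ask which optimizer these neurons implement collectively, and we answer the question for wide linear networks. The optimizer is a descent method that normalizes the rows of the gradient and then compresses its singular values. In a deep network, the ratio of the $k$-th to the $(k+1)$-th singular value is raised to an explicit power $\beta_k$, up to an arbitrarily small error in the exponent. Here $\beta_1=\beta_2=1$, $\beta_3=\log_3(\pi/2)$, and $\beta_k$ decreases to $1/4$. We also determine the depth that this effect requires. Lastly, on least-squares problems with condition number $\kappa$ and the symmetries of image deconvolution, BackMAN reaches accuracy $\delta$ in $O(\kappa^{0.35}\log(1/\delta))$ iterations. In the same limit, error-backpropagation with any momentum needs $\Omega(\sqrt\kappa\log(1/\delta))$ iterations in the worst case.

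## 1 Introduction

A neural network can be viewed as a collection of agents, each pursuing a local objective. Such models are attractive for biological plausibility and decentralized training. Their usual justification is a theorem showing that the agents approximately reproduce gradient descent.

Soltani Moakhar et al. (2023) proposed a particularly simple model. Each neuron wants to increase the $\ell_2$-norm of its outgoing weights, called its attention, and may move its incoming weights by at most a budget $\alpha$. For small and equal budgets, and under an independence assumption, they identify the best responses with an algorithm named BackMAN. They prove that BackMAN is gradient descent if all of its normalization factors equal one. They also observe that it overtakes error-backpropagation in deep multilayer perceptrons (MLPs), and suggest normalization as the cause.

However, equal budgets do not make the normalization factors equal to one. Moreover, these factors are not merely learning rates. A neuron passes on its *normalized* signal, so its factor changes the direction of the updates in all earlier layers, and these changes accumulate with depth. This raises our question: **if attention-seeking neurons do not perform gradient descent, what do they perform?**

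We answer it for linear networks of large width, where the accumulated effect can be computed. Each layer amplifies the weak singular directions of the signal, but only part of the amplification stays correlated with the true gradient. When there are many strong directions, this part is three quarters on a logarithmic scale, so a quarter of each spectral gap survives.

Our contributions are as follows. First, we derive the wide limit of BackMAN along the training trajectory and show that it is a descent method at every depth. Second, and most importantly, we find the exponent applied to each spectral gap, for every spectrum, together with the depth needed. Third, we give a class of problems on which the neurons beat the $\sqrt\kappa$ rate of accelerated gradient descent.

## 2 Related Work

**Outgoing weights as a reward**: The outgoing norm appears as a neuron's worth in Lewis and Harris (2014), and as its reward in Weight Maximization (Chung, 2022), which Chung and Du (2026) scale to deep networks. The theory of Weight Maximization, like that of BackMAN, describes when the gradient is recovered. In contrast, we characterize the systematic departure from the gradient.

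**Normalization in random networks**: In a linear network, the backward pass of BackMAN has the form of a batch-normalized forward pass. Yang et al. (2019) show that the covariance of such a pass becomes isotropic at infinite width, and Daneshmand et al. (2021) give finite-width bounds. One layer acts on this covariance by the spatial sign covariance map. Dürre et al. (2016) prove that this map brings eigenvalues closer together and give an integral formula for them. We use this formula and the Laplace-transform method of Yang et al. The covariance is not what drives learning, however. Our object is the correlation between the normalized and the true signal, summed over layers, and it does not become isotropic.

**Spectral optimizers**: Muon (Jordan et al., 2024) replaces a gradient $USV^\top$ by $UV^\top$. Qi et al. (2026) and Dong and Sawin (2026) study the fractional updates $US^pV^\top$. These methods compute their updates by dedicated matrix iterations, whereas our exponents arise from the neurons' budgets alone. Ma et al. (2026) prove condition-number-free rates for Muon by decoupling spectral modes and decreasing the step geometrically. Theorem 3.4 follows their strategy. Its rate lies between that of Muon and that of accelerated gradient descent.

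**Wide limits**: We work in the lazy regime (Jacot et al., 2018; Chizat et al., 2019), in which error-backpropagation on a linear network reduces to gradient descent on the end-to-end matrix. Any acceleration in this regime is therefore due to the learning rule.

## 3 Method

Section 3.1 fixes the setting, and Section 3.2 derives the update that the neurons apply collectively. Section 3.3 presents our main result on the singular values of this update. Section 3.4 compares it with gradient descent. All proofs are in Appendix A.

### 3.1 Setting

**Notation**: We consider an MLP with identity activations, inputs $X\in\mathbb R^{m\times n_x}$, and $L=J+2$ weight matrices $w^{[l]}\in\mathbb R^{n_l\times n_{l-1}}$, where $J\ge1$. Here $n_0=n_x$, $n_L=n_y$, and all hidden widths equal $n$. We write
$$P^{[l]}=w^{[l]}\cdots w^{[1]},\qquad B^{[l]}=w^{[L]}\cdots w^{[l+1]},\qquad a^{[l]}=XP^{[l]\top}.$$
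The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. $A_k$ is row $k$ of a matrix $A$, and $\mathcal N(A)$ scales each nonzero row to unit length.

As in Chizat et al. (2019), we subtract the initial output. The prediction at iteration $\tau$ is thus $XP(\tau)^\top$, with $P(\tau)=P^{[L]}(\tau)-P^{[L]}(0)$. The loss $\ell$ is any continuously differentiable function of the prediction, and $G(P)=-\nabla_P\ell$.

**Setup**: BackMAN starts from $r^{[L]}=-\partial\ell/\partial a^{[L]}$ and computes, for $l=L,\dots,1$,
$$c^{[l]}_i=\frac{\alpha}{\|r^{[l]\top}_{:i}a^{[l-1]}\|},\qquad g^{[l]}=r^{[l]}\operatorname{diag}(c^{[l]}),\qquad r^{[l-1]}=g^{[l]}w^{[l]}.\tag{1}$$
It then adds $\Delta w^{[l]}=g^{[l]\top}a^{[l-1]}$ to each $w^{[l]}$. We put $c_i^{[l]}=0$ if the denominator vanishes. Note that $G=r^{[L]\top}X$.

**Assumptions**: The initial weights are independent, with law $N(0,1/n_{l-1})$ in layer $l$. All neurons have the same budget
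$$\alpha(\tau)=\eta(\tau)\sqrt{n_x}/n,\tag{2}$$
where $\eta(\tau)>0$ is deterministic. We let $n\to\infty$ with the data, the depth and the number of iterations fixed.

### 3.2 The Collective Update

We call $\lambda=(\lambda_1\ge\dots\ge\lambda_d>0)$ a *spectrum* if its entries sum to one. With independent standard Gaussians $\zeta_i$, define
$$Q=\sum_i\lambda_i\zeta_i^2,\qquad \mu_i(\lambda)=\mathbb E\frac{\zeta_i^2}{Q},\qquad \gamma_i(\lambda)=\mathbb E\frac{\zeta_i^2}{\sqrt Q}.\tag{3}$$

> **Algorithm 1.** The collective update $\Psi(G)$, for $G$ without zero rows.
>
> 1. Take the compact singular value decomposition $\mathcal N(G)/\sqrt{n_y}=U\operatorname{diag}(\sigma)V^\top$, with $\sigma_1\ge\dots\ge\sigma_d>0$.
> 2. Set $\lambda_i^{(0)}=\sigma_i^2$ and $h_i^{(0)}=\sigma_i$.
> 3. For $j\ge0$, set $\lambda_i^{(j+1)}=\lambda_i^{(j)}\mu_i(\lambda^{(j)})$ and $h_i^{(j+1)}=h_i^{(j)}\gamma_i(\lambda^{(j)})$.
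> 4. Return $\Psi(G)=U\operatorname{diag}(\psi)V^\top$, where $\psi_i=\sum_{j=1}^Jh_i^{(j)}$.

Here $\lambda_i^{(j)}$ is the share of the signal's energy in direction $i$ at layer $L-j$, and $h_i^{(j)}$ is the progress which that layer makes in this direction. Equal singular values receive equal $\psi_i$, so $\Psi$ is well defined.

**Theorem 3.1.** *Let $\bar P(0)=0$ and $\bar P(\tau+1)=\bar P(\tau)+\eta(\tau)\Psi(G(\bar P(\tau)))$. If $G(\bar P(\tau))$ has no zero row for $\tau<T$, then $P(T)\to\bar P(T)$ in probability as $n\to\infty$. Moreover, for every $G$ without zero rows and every output $k$,*
$$\langle G_k,\Psi(G)_k\rangle\ge\frac{\|G_k\|}{e\sqrt{n_y}}.$$

Thus, at every depth, the neurons move in a descent direction for each output separately.

### 3.3 The Fourth-Root Law

Put $\beta_1=\beta_2=1$ and, for $k\ge3$,
$$\beta_k=\log\frac{\Gamma(\frac k2-1)\,\Gamma(\frac k2)}{\Gamma(\frac{k-1}2)^2}\Big/\log\frac{k}{k-2}.\tag{4}$$
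These exponents decrease to $1/4$ (Lemma A.2).

| $k$ | 1, 2 | 3 | 4 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| $\beta_k$ | 1 | $\log_3\frac\pi2\approx0.411$ | $\log_2\frac4\pi\approx0.349$ | 0.321 | 0.279 | 1/4 |

**Theorem 3.2.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $d$, $\sigma$ and $J$, such that the following hold for all $i\le d$.*

*1) If $J\ge d\,(1+100\log(\sigma_1/\sigma_i))$, then*
$$\frac{\psi_i}{\psi_1}\ge\frac1{C_\varepsilon}\prod_{k<i}\Big(\frac{\sigma_{k+1}}{\sigma_k}\Big)^{\beta_k+\varepsilon}.$$

*2) For every $J\ge1$,*
$$\frac{\psi_i}{\psi_1}\le C_\varepsilon\min\Big\{1,\ d^2\prod_{k<i}\Big(\frac{\sigma_{k+1}}{\sigma_k}\Big)^{\beta_k-\varepsilon}\Big\}.$$

In particular, let $\kappa=\sigma_1/\sigma_d$ and suppose that the top $q$ singular values are within a constant factor of each other. In a deep network, the update then has condition number $O(\kappa^{\beta_q+\varepsilon})$, whatever the dimension. A single large gap after $\sigma_q$ shows that $\beta_q$ is the best exponent. For every spectrum, the condition number of the update is at least $\kappa^{1/4-\varepsilon}/(C_\varepsilon d^2)$.

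To see intuitively where the exponents come from, consider $k$ equal strong directions and one very weak direction. A neuron divides its signal by about $\sqrt{Q_k}$, where $Q_k=(\zeta_1^2+\dots+\zeta_k^2)/k$. In each layer, the amplitude of the weak direction grows by $(\mathbb EQ_k^{-1})^{1/2}$, while its useful part grows by only $\mathbb EQ_k^{-1/2}$. The growth stops once the amplitude has caught up. For large $k$, the logarithms of the two factors are about $1/k$ and $3/(4k)$, which leaves a quarter of the gap. For $k\le2$, the first factor is infinite, and the amplitude catches up with almost no useful gain.

The next theorem shows that depth is essential.

**Theorem 3.3.** *If $\sigma_1=\dots=\sigma_q$ with $q\ge3$, then for all $i$ and $J$,*
$$\frac{\psi_i}{\psi_1}\le\Big(\frac q{q-1}\Big)^J\frac{\sigma_i}{\sigma_1}.$$

For $q=d-1$, even reaching $\psi_d/\psi_1\ge\kappa^{-1/2}$ requires $J\ge\frac{d-2}2\log\kappa$. Hence the depth in Theorem 3.2 has the optimal order.

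### 3.4 Relation to Gradient Descent

We now consider least squares, for which $G(P)=(P^*-P)H$ with $H=X^\top X/m$. We call the problem *$q$-symmetric* if $n_y=n_x$ and
$$H=\sum_a\nu_a\Pi_a,\qquad P^*=\sum_ap_a\Pi_a,\qquad 1\le\nu_a\le\kappa,$$
where the $\Pi_a$ are orthogonal projections with mutually orthogonal ranges, each with constant diagonal and rank at least $q$.

For example, let the inputs and targets be periodic $N\times N$ images of mean zero, with $N$ odd. Suppose that the training set is closed under translations and quarter turns. Then $H$ and the minimum-norm solution $P^*$ are convolutions whose symbols are real and constant on the rotation orbits of frequencies. Every nonzero orbit has four elements. After rescaling, this deconvolution problem is therefore $4$-symmetric.

**Theorem 3.4.** *Let $q\ge3$, $\varepsilon>0$ and $\kappa>1$.*

*1) There is a constant $C'_\varepsilon$ with the following property. Consider any $q$-symmetric problem, $J\ge n_x(1+100\log2\kappa)$ and $\omega_0\ge\|P^*\|$. Set*
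$$\omega_\tau=\omega_0\Big(1-\frac{\kappa^{-\beta_q-\varepsilon}}{C'_\varepsilon}\Big)^\tau,\qquad \eta(\tau)=\frac{\omega_\tau}{2\|\Psi(G(\bar P(\tau)))\|},$$
*stopping if $\bar P(\tau)=P^*$. Then Theorem 3.1 applies, and $\|\bar P(\tau)-P^*\|\le\omega_\tau$.*

*2) For every $T\ge1$ there is a $q$-symmetric problem with $\|P^*\|=1$ on which every method that starts at zero and moves in the span of its past gradients has error at least $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^T$ after $T$ iterations. This includes the wide limit of error-backpropagation with any learning rates of order $1/n$ and any momentum coefficients.*

Part 2 is the classical Chebyshev bound (Nemirovski and Yudin, 1983), applied within our class. Since $\beta_3<1/2$, multiplicity three already suffices to beat it, and deconvolution has exponent $\beta_4<0.35$. The schedule uses one global scalar per iteration, and the comparison concerns iterations, not arithmetic cost.

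## 4 Conclusion

In wide linear networks, attention-seeking neurons implement a spectral optimizer between gradient descent and Muon. It leaves the first two spectral gaps essentially intact and raises the later ones to explicit powers that tend to $1/4$. Depth thus acts as a preconditioner, and can make self-interested neurons faster than error-backpropagation with momentum.

Our analysis takes the width to infinity first and uses identity activations. It does not quantify the width required, nor establish that the same mechanism causes the advantage observed in deep ReLU networks.

## A Proofs for the Method Section

### A.1 The Collective Update

We first study a backward pass through the initial weights. Fix a deterministic $\bar G$ without zero rows. Put $\tilde S^{[L]}=\mathcal N(\bar G)$ and, for $l=L-1,\dots,2$,
$$\tilde Y^{[l]}=\sqrt{n/n_{l+1}}\;w^{[l+1]}(0)^\top\tilde S^{[l+1]},\qquad \tilde S^{[l]}=\mathcal N(\tilde Y^{[l]}).$$
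All limits in this subsection are in probability.

**Lemma A.1.** *Apply Algorithm 1 to $\bar G$. For $l=L-j$ and $0\le j\le J$, at initialization,*
$$B^{[l]}B^{[l]\top}\to I,\qquad \frac{\tilde S^{[l]\top}\tilde S^{[l]}}{n_l}\to V\operatorname{diag}(\lambda^{(j)})V^\top,\qquad \frac{B^{[l]}\tilde S^{[l]}}{\sqrt{n_l}}\to U\operatorname{diag}(h^{(j)})V^\top.$$
*For $j\ge1$, the fraction of rows of $\tilde Y^{[l]}$ with norm below $\delta$ converges to a limit that vanishes as $\delta\to0$.*

*Proof.* We use induction on $j$. The case $j=0$ holds by definition.

Assume the claim for layer $l+1=L-j$. Write the columns of $w^{[l+1]}(0)$ as $\xi_t/\sqrt n$, and set
$$b_t=B^{[l+1]}\xi_t,\qquad y_t=\tilde S^{[l+1]\top}\xi_t/\sqrt{n_{l+1}}.$$
Given the later layers, the pairs $(b_t,y_t)$ are independent, identically distributed centered Gaussians. Their covariance blocks are the three matrices of the lemma at layer $l+1$. The three matrices at layer $l$ are the averages over $t\le n$ of
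$$b_tb_t^\top,\qquad y_ty_t^\top/\|y_t\|^2,\qquad b_ty_t^\top/\|y_t\|.$$

These averages have conditional variances $O_P(1/n)$. Their conditional means converge to the means under the limiting Gaussian law, by uniform integrability and because $y\ne0$ almost surely under that law. If $u_i,v_i$ are the columns of $U,V$, the limiting law satisfies
$$y=\sum_i\sqrt{\lambda_i^{(j)}}\,\zeta_iv_i,\qquad \mathbb E[b\mid y]=\sum_i\frac{h_i^{(j)}}{\sqrt{\lambda_i^{(j)}}}\,\zeta_iu_i.$$
Cross terms vanish by sign symmetry, and the diagonal terms give step 3 of Algorithm 1. By the same argument, the fraction of short rows tends to $\mathbb P(\|y\|<\delta)$. ∎

**Proof of Theorem 3.1.** We first bound the movement of the weights. Standard Gaussian norm bounds give $\|w^{[1]}(0)\|=O_P(\sqrt n)$ and $\|w^{[l]}(0)\|=O_P(1)$ for $l\ge2$. By (2), $\|\Delta w^{[l]}\|\le\alpha\sqrt{n_l}$, which is $O(n^{-1/2})$ for $l<L$ and $O(n^{-1})$ for $l=L$. Hence, over $T$ iterations, each $P^{[l]}$ moves by $O_P(1)$ and each $B^{[l]}$ with $l\ge1$ moves by $o_P(1)$.

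Let $K^{[l]}=\frac{n_x}nP^{[l]\top}P^{[l]}$ for $1\le l<L$. The law of large numbers, applied layer by layer, gives $K^{[l]}\to I$ at initialization. By the preceding bounds, the same holds at all $\tau\le T$.

Now assume inductively that $P(\tau)\to\bar P(\tau)$, and take $\bar G=G(\bar P(\tau))$. At iteration $\tau$, define
$$S^{[l]}=\alpha^{-1}\sqrt{n/n_x}\;g^{[l]\top}X,\qquad Y^{[L]}=G(P(\tau)),\qquad Y^{[l]}=\sqrt{n/n_{l+1}}\;w^{[l+1]\top}S^{[l+1]}.$$
For $l\ge2$, equation (1) says that $S^{[l]}$ is obtained by dividing each nonzero row $y$ of $Y^{[l]}$ by $(yK^{[l-1]}y^\top)^{1/2}$. Therefore $\|S^{[l]}-\mathcal N(Y^{[l]})\|_F=o_P(\sqrt{n_l})$.

We claim that $\|S^{[l]}-\tilde S^{[l]}\|_F=o_P(\sqrt{n_l})$ for $l\ge2$. For $l=L$, this follows from the continuity of $G$. If it holds for $l+1$, then $\|Y^{[l]}-\tilde Y^{[l]}\|_F=o_P(\sqrt n)$. Moreover, for every $\delta>0$,
$$\frac1n\|\mathcal N(Y^{[l]})-\tilde S^{[l]}\|_F^2\le\frac4n\#\{t:\|\tilde Y^{[l]}_t\|<\delta\}+\frac{4}{n\delta^2}\|Y^{[l]}-\tilde Y^{[l]}\|_F^2.$$
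Letting $n\to\infty$ and then $\delta\to0$ proves the claim, by Lemma A.1.

Expanding the product of the updated weights gives
$$P(\tau+1)-P(\tau)=\sum_{l=1}^LB^{[l]}\Delta w^{[l]}P^{[l-1]}+O_P(n^{-1/2}).\tag{5}$$
The terms $l=1$ and $l=L$ are $O_P(n^{-1/2})$. For $l=L-j$ with $1\le j\le J$, the term equals $\eta(\tau)n^{-1/2}B^{[l]}S^{[l]}K^{[l-1]}$. By the claim and Lemma A.1, it tends to $\eta(\tau)U\operatorname{diag}(h^{(j)})V^\top$. This completes the induction.

Finally, Lemma A.3(c) below gives $\psi_i\ge h_i^{(1)}\ge\sigma_i/e$. Since $\sum_iU_{ki}^2\sigma_i^2=1/n_y$,
$$\langle G_k,\Psi(G)_k\rangle=\sqrt{n_y}\,\|G_k\|\sum_iU_{ki}^2\sigma_i\psi_i\ge\frac{\|G_k\|}{e\sqrt{n_y}}.\qquad∎$$

### A.2 The Fourth-Root Law

The proof of Theorem 3.2 rests on four lemmas. For a spectrum $\lambda$, write $\lambda_i'=\lambda_i\mu_i$ and $p=\sum_i\lambda_i^2\le\lambda_1$. Recall that $Q_k=\frac1k\sum_{i\le k}\zeta_i^2$.

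**Lemma A.2.** *For $k\ge3$,*
$$\mathbb EQ_k^{-1}=\frac k{k-2},\qquad \mathbb EQ_k^{-1/2}=\Big(\frac k{k-2}\Big)^{(1-\beta_k)/2},\qquad \mathbb EQ_k^{1/2}=\frac{k-1}k\,\mathbb EQ_k^{-1/2}.$$
*The sequence $(\beta_k)_{k\ge1}$ is nonincreasing and tends to $1/4$.*

*Proof.* The identities follow from $\mathbb EQ_k^{-s}=(k/2)^s\Gamma(k/2-s)/\Gamma(k/2)$.

Let $f_k(t)=e^{-kt/2}(e^t-1)/t$. The denominator of (4) is $\int_0^\infty f_k$. Since $(\log\Gamma)''(x)=\int_0^\infty te^{-xt}(1-e^{-t})^{-1}dt$, the numerator is
$$\int_0^\infty\frac{e^{-kt/2}(e^{t/2}-1)^2}{t(1-e^{-t})}\,dt=\int_0^\infty\frac{f_k(t)}{(1+e^{-t/2})^2}\,dt.$$
Thus $\beta_k$ is an average of a function that increases from $1/4$ to $1$. The ratio $f_{k+1}/f_k$ is decreasing in $t$, so the average decreases with $k$. The normalized weights concentrate at $t=0$ as $k\to\infty$. ∎

**Lemma A.3.** *There is an absolute constant $c_0>0$ such that every spectrum satisfies the following.*

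*(a) $\lambda'$ is a spectrum, $1/3\le\mu_1\le1$, and $1\le\gamma_b/\gamma_a\le\mu_b/\mu_a$ for $a<b$.*

*(b) $\log(\mu_i/\mu_1)\ge(\lambda_1-\lambda_i)/25$ and $\lambda_1-\lambda_1'\ge\frac2{25}\lambda_1(\lambda_1-p)$.*

*(c) $\gamma_i\ge e^{-\lambda_i}$ and $\gamma_1\le1-c_0/d$.*

*(d) For $3\le k\le d$ and all $i$, $\mu_i\le\frac k{k-2}\mu_k$ and $\gamma_i\le\frac k{k-1}\gamma_k$.*

*(e) For $0<\varepsilon<1/2$, $\log\gamma_i\le\varepsilon\log(\mu_i/\mu_1)+O_\varepsilon(1)$.*

*Proof.* Let $\Lambda(u)=\mathbb Ee^{-uQ}=\prod_j(1+2u\lambda_j)^{-1/2}$. Let $\chi,\chi'$ be chi-square variables with two degrees of freedom, independent of each other and of $Q$. Since $\mathbb E[\zeta_i^2e^{-uQ}]=\Lambda(u)/(1+2u\lambda_i)$, for $0<s\le1$ we have
$$\mathbb E[\zeta_i^2Q^{-s}]=\frac1{\Gamma(s)}\int_0^\infty\frac{u^{s-1}\Lambda(u)}{1+2u\lambda_i}\,du=\mathbb E(Q+\lambda_i\chi)^{-s}.\tag{6}$$
For indices $a,b$, put $Z=Q+\lambda_a\chi+\lambda_b\chi'$ and $M_s=\mathbb EZ^{-s}$, which is finite for $s\le2$. Taking $i=a$ in (6) and multiplying and dividing the integrand by $1+2u\lambda_b$ gives
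$$\gamma_a=M_{1/2}+\lambda_bM_{3/2},\qquad \mu_a=M_1+2\lambda_bM_2.$$
The same holds with $a$ and $b$ exchanged. With $x=M_{1/2}/M_{3/2}$ and $y=M_1/M_2$, we obtain
$$\gamma_b-\gamma_a=(\lambda_a-\lambda_b)M_{3/2},\qquad \mu_b-\mu_a=2(\lambda_a-\lambda_b)M_2,\tag{7}$$
$$\frac{\gamma_b}{\gamma_a}=\frac{x+\lambda_a}{x+\lambda_b},\qquad \frac{\mu_b}{\mu_a}=\frac{y+2\lambda_a}{y+2\lambda_b}.\tag{8}$$

(a) We have $\sum_i\lambda_i\mu_i=1$, and (6) shows that the $\lambda_i\mu_i$ are ordered like the $\lambda_i$. The log-convexity of $s\mapsto M_s$ gives $x\ge y$, so (8) yields the inequalities between ratios. In particular $\mu_1$ is the smallest $\mu_i$, so $\mu_1\le1$. Jensen's inequality in (6) gives $\mu_1\ge1/3$.

(b) Since $\mathbb EZ\le5$, we have $M_2\ge1/25$. Now use (7), $\mu_1\le1$, and $1-\mu_1=\sum_j\lambda_j(\mu_j-\mu_1)$.

(c) Jensen's inequality in (6) gives $\gamma_i\ge(1+2\lambda_i)^{-1/2}\ge e^{-\lambda_i}$. Also,
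$$\gamma_1\le\sum_j\lambda_j\gamma_j=\mathbb E\sqrt Q\le\mathbb E\sqrt{Q_d},$$
because $\mathbb E\sqrt Q$ is concave and symmetric in $\lambda$. The last quantity is below one and equals $1-1/(4d)+O(d^{-2})$.

(d) For $s\in\{1/2,1\}$, integration by parts gives
$$s\int_0^\infty u^{s-1}\Lambda\,du=\int_0^\infty u^{s-1}\Lambda\sum_j\frac{u\lambda_j}{1+2u\lambda_j}\,du\ge\frac k2\int_0^\infty u^{s-1}\Lambda\Big(1-\frac1{1+2u\lambda_k}\Big)du.$$
The integrals converge and the boundary terms vanish because $d\ge3$. By (6),
$$\mathbb E[\zeta_k^2Q^{-s}]\ge(1-2s/k)\,\mathbb EQ^{-s}\ge(1-2s/k)\,\mathbb E[\zeta_i^2Q^{-s}].$$

(e) Write $1/2=\varepsilon+(1-\varepsilon)s$, so that $0<s<1/2$. By (6) and convexity,
$$\mathbb E[\zeta_i^2Q^{-s}]\le\mathbb EQ^{-s}\le\mathbb E|\zeta_1|^{-2s}<\infty.$$
Hölder's inequality gives $\gamma_i\le\mu_i^\varepsilon(\mathbb E|\zeta_1|^{-2s})^{1-\varepsilon}$, and $\mu_i\le\mu_i/\mu_1$. ∎

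For an index $i$, we now define
$$D=\log\frac{\mu_i}{\mu_1},\qquad F=\frac D2-\log\frac{\gamma_i}{\gamma_1}.$$

**Lemma A.4.** *As $\lambda_1\to0$, uniformly in $d$, $\lambda$ and $i$,*
$$\log\mu_1=-2(\lambda_1-p)+o(\lambda_1),\qquad \log\gamma_1=-\lambda_1+\tfrac34p+o(\lambda_1),$$
$$D=2(\lambda_1-\lambda_i)+o(\lambda_1),\qquad -F=(\lambda_1-\lambda_i)\Big(\frac{\lambda_1+\lambda_i}2-p+o(\lambda_1)\Big).$$

*Proof.* Let $Z$ be $Q$ or any of the variables $Z$ above. Its mean $\bar Z$ lies in $[1,1+4\lambda_1]$, and its variance is $2p+O(\lambda_1^2)$. Its cumulant of order $r$ is $O(\lambda_1^{r-1})$, so $\mathbb E(Z-\bar Z)^6=O(\lambda_1^3)$. Concavity of the logarithm gives $\Lambda(u)\le(1+2u\lambda_1)^{-1/(2\lambda_1)}$. Hence $\mathbb EZ^{-10}\le\mathbb EQ^{-10}$ is uniformly bounded for $\lambda_1\le1/22$.

For $-1/2\le s\le2$, the second-order Taylor remainder of $Z^{-s}$ at $\bar Z$ is $O(|Z-\bar Z|^3(1+Z^{-s-3}))$. The Cauchy–Schwarz inequality therefore gives
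$$\mathbb EZ^{-s}=\bar Z^{-s}\big(1+s(s+1)p+O(\lambda_1^{3/2})\big).$$
In particular,
$$M_s\to1,\qquad x,y\to1,\qquad x-y=p+o(\lambda_1),\qquad \mathbb E\sqrt Q=1-p/4+o(\lambda_1).$$

The first three expansions follow from (7), $\sum_j\lambda_j\mu_j=1$ and $\sum_j\lambda_j\gamma_j=\mathbb E\sqrt Q$. For the last, (8) gives
$$-F=\int_{\lambda_i}^{\lambda_1}\Big(\frac1{x+t}-\frac1{y+2t}\Big)dt=\int_{\lambda_i}^{\lambda_1}\big(t-p+o(\lambda_1)\big)\,dt.\qquad∎$$

The next lemma compares the effect of one layer with the decrease of a potential. Define
$$\Phi(\lambda)=\frac12\sum_{k<i}\beta_k\log\frac{\lambda_k}{\lambda_{k+1}},\qquad \Omega=\Phi(\lambda)-\Phi(\lambda')=\frac12\sum_{k<i}\beta_k\log\frac{\mu_{k+1}}{\mu_k},\qquad \Delta=\lambda_1-\lambda_1'.$$
Lemmas A.2 and A.3(a) give $D/8\le\Omega\le D/2$, $|F|\le D/2$ and $\Delta\ge0$. We write $\log^+=\max(\log,0)$.

**Lemma A.5.** *Let $\varepsilon>0$. For all sufficiently large $R$, depending only on $\varepsilon$, every spectrum and index with $\lambda_1\ge R\lambda_i$ satisfy*
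$$F+\log^+(\mu_1/\gamma_1)\le\Omega+\varepsilon D+R\Delta,\tag{9}$$
$$F-\log\gamma_1\ge\Omega-\varepsilon D+\log\mu_1-R\Delta,\tag{10}$$
$$F\ge-R\Delta.\tag{11}$$

*Proof.* Suppose that there is a sequence of counterexamples with $R\to\infty$, in which $d$ and $i$ may vary. Then $\lambda_i/\lambda_1\to0$. By Lemma A.3, $\log\mu_1$ and $\log\gamma_1$ are bounded and nonpositive. After passing to a subsequence, one of four cases occurs. We show that in each case all three inequalities eventually hold.

*Case 1: $D\to\infty$.* Lemma A.3(e) gives $F=D/2+o(D)$. Since $\beta_1=\beta_2=1$, Lemma A.3(d) gives
$$\Omega\ge\tfrac12\log(\mu_{\min(i,3)}/\mu_1)\ge\tfrac12(D-\log3).$$
Thus $\Omega=D/2+O(1)$, and the inequalities follow.

*Case 2: $D$ is bounded and $\Delta$ is bounded away from zero.* Then $R\Delta\to\infty$, while all other terms are bounded.

*Case 3: $\lambda_1\to0$.* Lemma A.4 and $p\le\lambda_1$ give $D\sim2\lambda_1$, $F=o(D)$, and
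$$\log(\mu_1/\gamma_1)=-\lambda_1+\tfrac54p+o(\lambda_1)\le D/8+o(D),\qquad -\log\gamma_1\ge D/8+o(D).$$
Since $\Omega\ge D/8$, this proves (9).

For (10), fix $K$ with $\beta_K\le1/4+\varepsilon$. Eventually $K\lambda_1\le1/2$, so $K\le d$ and
$$1=\sum_j\lambda_j\mu_j\ge\tfrac12(\mu_1+\mu_K)\ge\sqrt{\mu_1\mu_K}.$$
Splitting the sum that defines $\Omega$ at $K$, we get
$$\Omega\le\Big(\frac18+\frac\varepsilon2\Big)D+\frac12\log\frac{\mu_K}{\mu_1}\le\Big(\frac18+\frac\varepsilon2\Big)D-\log\mu_1,$$
which proves (10).

For (11), Lemmas A.4 and A.3(b) eventually give $-F\le\lambda_1(\lambda_1-p)\le\frac{25}2\Delta$.

*Case 4: $D$ is bounded, $\Delta\to0$, and $\lambda_1$ has a positive limit.* Lemma A.3(b) gives
$$\sum_j\lambda_j(\lambda_1-\lambda_j)=\lambda_1-p\to0.$$
Hence the entries below $\lambda_1/2$ have vanishing total mass. The other entries are bounded in number and have the same limit as $\lambda_1$. Along a subsequence there are exactly $k$ of them, with $k<i$, and each tends to $1/k$. Thus $Q\to Q_k$ in $L^1$.

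If $k\le2$, then $\mathbb EQ_k^{-1}=\infty$. Fatou's lemma in (6) would give $\mu_i\to\infty$, contradicting the bound on $D$. So $k\ge3$. Eventually $Q\ge Q_k/2$, and dominated convergence in (6) gives
$$\mu_1,\mu_k\to1,\qquad \mu_{k+1},\mu_i\to\frac k{k-2},\qquad \gamma_1\to\mathbb EQ_k^{1/2},\qquad \gamma_i\to\mathbb EQ_k^{-1/2}.$$
By Lemma A.2, $\Omega$ and the left sides of (9) and (10) all tend to $\frac{\beta_k}2\log\frac k{k-2}$. The term $\varepsilon D$ has a positive limit, so both inequalities eventually hold. Finally, $F\to\frac12\log\frac{(k-1)^2}{k(k-2)}>0$, which gives (11). ∎

**Proof of Theorem 3.2.** Fix $i$, and choose $R\ge\max(2,50/\varepsilon)$ as in Lemma A.5. Below, $C$ denotes constants depending only on $\varepsilon$. We continue the recursion of Algorithm 1 for all $j$. The quantities $D_j,F_j,\Omega_j,\Delta_j,\Phi_j,\mu^{(j)},\gamma^{(j)}$ are evaluated at $\lambda^{(j)}$. Put
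$$R_j=\lambda_1^{(j)}/\lambda_i^{(j)},\qquad \rho_j=h_i^{(j)}/h_1^{(j)},$$
and let $T$ be the first index with $R_T<R$.

*Step 1: telescoping.* We have $D_j=\log(R_j/R_{j+1})$ and $R_j\ge1$. For $j<T$, Lemma A.3(b) gives $D_j\ge\lambda_1^{(j)}/50\ge1/(50d)$. Hence
$$\sum_{j<T}D_j\le\log R_0,\qquad \sum_{j<T}\lambda_1^{(j)}\le50\log R_0,\qquad T\le50d\log R_0.\tag{12}$$
Since $1/d\le\lambda_1^{(j)}\le1$ and $0\le\Phi_T\le\frac12\log R$, we also have
$$\sum_{j<T}\Delta_j\le1,\qquad -\sum_{j<T}\log\mu_1^{(j)}\le\log d,\qquad \Phi_0-C\le\sum_{j<T}\Omega_j\le\Phi_0.\tag{13}$$

*Step 2: the ratio $\rho_j$.* Since $\rho_0=R_0^{-1/2}$, the definition of $F$ gives
$$\rho_T=R_T^{-1/2}\exp\Big(-\sum_{j<T}F_j\Big).\tag{14}$$
By Lemma A.3(a), $\rho_j$ is nondecreasing and $\rho_jR_j$ is nonincreasing. Therefore $\rho_j\le R\rho_T$ for all $j$. By (11), (13) and (14), $\rho_T\le e^R$. This proves $\psi_i\le C\psi_1$.

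*Step 3: the lower bound.* By (12), the assumption on the depth implies $J\ge T+d$. Let $\Theta=\sum_{T<j\le J}h_1^{(j)}$, so that $\psi_i\ge\rho_T\Theta$. Put
$$\phi_j=h_1^{(j)}/\lambda_1^{(j)},\qquad W=\exp\sum_{j<T}\log^+\big(\mu_1^{(j)}/\gamma_1^{(j)}\big).$$
Since $\phi_j/\phi_{j+1}=\mu_1^{(j)}/\gamma_1^{(j)}$, we have $\phi_j\le W\phi_T$ for $j\le T$. By (12),
$$\sum_{j\le T}h_1^{(j)}\le W\phi_T(1+50\log R_0).$$

The sequence $\lambda_1^{(j)}$ is nonincreasing, so Lemma A.3(c) gives $h_1^{(T+t)}\ge h_1^{(T)}/e$ for $1\le t\le\lfloor1/\lambda_1^{(T)}\rfloor$. All these terms occur in $\Theta$, because $1/\lambda_1^{(T)}\le d$. Thus $\Theta\ge\phi_T/(2e)$, and consequently $\psi_1\le CW(1+\log R_0)\Theta$.

Summing (9) and using (12)–(14) gives $\rho_T/W\ge C^{-1}R_0^{-\varepsilon}e^{-\Phi_0}$. Hence
$$\psi_i/\psi_1\ge C^{-1}R_0^{-2\varepsilon}e^{-\Phi_0}.$$

*Step 4: the upper bound.* By (12), $\sum_{j<T}\lambda_i^{(j)}\le(50/R)\log R_0\le\varepsilon\log R_0$. Lemma A.3(c) therefore gives $h_i^{(j)}\le R_0^\varepsilon h_i^{(T)}$ for $j\le T$. For $j>T$, Step 2 and Lemma A.3(c) give
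$$h_i^{(j)}\le R\rho_Th_1^{(j)}\le R\,(1-c_0/d)^{j-T}h_i^{(T)}.$$
Summing over $j$, we obtain $\psi_i\le CdR_0^{2\varepsilon}h_i^{(T)}$ for every $J$.

Next, (14) and the sum of (10) give
$$\frac{h_i^{(T)}}{h_1^{(0)}}\le\exp\Big(-\sum_{j<T}\big(F_j-\log\gamma_1^{(j)}\big)\Big)\le CdR_0^\varepsilon e^{-\Phi_0}.$$
Since $\psi_1\ge h_1^{(0)}/e$, we conclude that
$$\psi_i/\psi_1\le Cd^2R_0^{3\varepsilon}e^{-\Phi_0}.$$

Finally, $e^{-\Phi_0}=\prod_{k<i}(\sigma_{k+1}/\sigma_k)^{\beta_k}$ and $R_0=(\sigma_1/\sigma_i)^2$. Replacing $\varepsilon$ by $\varepsilon/6$ proves both parts. ∎

**Proof of Theorem 3.3.** The first $q$ entries of $\lambda^{(j)}$ remain equal. Lemma A.3(d) therefore gives $\gamma_i^{(j)}\le\frac q{q-1}\gamma_1^{(j)}$ for all $j$. Hence $h_i^{(j)}\le(\frac q{q-1})^J(\sigma_i/\sigma_1)h_1^{(j)}$ for $j\le J$, and we sum over $j$. ∎

### A.3 Relation to Gradient Descent

**Proof of Theorem 3.4.** 1) We prove by induction that $P^*-\bar P(\tau)=\sum_ae_a\Pi_a$ with all $|e_a|\le\omega_\tau$. This holds at $\tau=0$.

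Given this form, $G=\sum_ae_a\nu_a\Pi_a$, and $GG^\top$ has constant diagonal. Unless $\bar P(\tau)=P^*$, all rows of $G$ thus have the same nonzero norm. The singular values in Algorithm 1 are then proportional to the nonzero $|e_a|\nu_a$, and
$$\Psi(G)=\sum_{a:\,e_a\ne0}\operatorname{sign}(e_a)\,\psi_{(a)}\Pi_a,$$
where $\psi_{(a)}$ is the entry of $\psi$ belonging to block $a$. Each nonzero $e_a$ therefore moves in the direction of zero by
$$\frac{\omega_\tau\psi_{(a)}}{2\|\Psi(G)\|}\le\frac{\omega_\tau}2.$$

If $|e_a|\le\omega_\tau/2$, then the same bound holds after the step. Otherwise, the singular value of block $a$ is at least $\sigma_1/(2\kappa)$, so the depth condition of Theorem 3.2 holds for this block. We have $\sigma_1=\dots=\sigma_q$ and $\beta_k\le\beta_q$ for $k\ge q$. The two parts of Theorem 3.2 then give
$$\frac{\psi_{(a)}}{\|\Psi(G)\|}\ge C_\varepsilon^{-2}(2\kappa)^{-\beta_q-\varepsilon}.$$
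Taking $C_\varepsilon\ge1$ and $C'_\varepsilon=2^{2+\varepsilon}C_\varepsilon^2$ gives $|e_a|\le\omega_{\tau+1}$ after the step in both cases.

2) Take any $T+1$ admissible projections. For example, let $\Pi_a=I_q\otimes v_av_a^\top$, where the $v_a$ are distinct normalized columns of a Hadamard matrix. For $q=4$, the frequency orbits of Section 3.4 also serve. Let $\mathcal T$ be the Chebyshev polynomial of degree $T$, transported to $[1,\kappa]$. Choose its $T+1$ extremal points as the $\nu_a$, and let $P^*=\sum_a\Pi_a$.

After $T$ iterations of a gradient-span method, the error is $\sum_a\pi(\nu_a)\Pi_a$ for a polynomial $\pi$ of degree at most $T$ with $\pi(0)=1$. Suppose that all $|\pi(\nu_a)|<1/|\mathcal T(0)|$. Then $\mathcal T/\mathcal T(0)-\pi$ alternates in sign at the $\nu_a$ and vanishes at zero. It is thus a nonzero polynomial of degree at most $T$ with $T+1$ roots, which is impossible. Hence the error is at least
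$$\frac1{|\mathcal T(0)|}\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^T.$$

It remains to treat error-backpropagation with momentum. Its updates have the form
$$\Delta w^{[l]}(\tau)=\frac{n_x}n\sum_{t\le\tau}\eta_{\tau,t}\,B^{[l]}(t)^\top G(P(t))\,P^{[l-1]}(t)^\top,$$
with coefficients $\eta_{\tau,t}$ independent of $n$. By induction on $\tau$, these updates have norm $O_P(n^{-1/2})$. Hence (5) and the limits $B^{[l]}B^{[l]\top}\to I$ and $K^{[l]}\to I$ remain valid, also when the two factors are taken at different iterations. The first layer's contribution vanishes, and
$$P(\tau+1)-P(\tau)=(L-1)\sum_{t\le\tau}\eta_{\tau,t}G(P(t))+o_P(1).$$
The limit is therefore a gradient-span method. ∎
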